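# Estimation and Tests based on the Quadratic Inference Function when Scores have Infinite Variance

Claude

*Autonomous unpublished manuscript*

The quadratic inference function (QIF) combines robust scores with non-robust ones, yet its $\chi^2$ theory requires all of them to have finite variance. We remove this requirement for random samples from a fixed distribution. We assume that some square-integrable scores identify the parameter, that the scores are locally smooth, and that the linear combinations with finite variance are centered and nondegenerate. The other combinations may have arbitrary tails and need not be centered. On the event that the goodness-of-fit statistic is below a fixed bound, the QIF estimator is asymptotically normal, the difference statistic is asymptotically $\chi^2$, and both are asymptotically independent of the fit statistic. If all scores are centered, the limiting variance is the information bound. We give a necessary and sufficient condition for the fit statistic to be bounded in probability.

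We then combine least squares scores with bounded monotone scores in a regression with bounded covariates and independent errors of infinite variance. Apart from one degenerate case, we determine exactly when the difference test has its nominal level unconditionally. With power tails, a false mean restriction is harmless if and only if the tail index is below $4/3$. Finally, in the model where the mean equals the median, no estimator that is efficient at all finite-variance distributions is $\sqrt n$-consistent throughout the model.

Key Words: Quadratic inference function; Generalized method of moments; Infinite variance; Self-normalized sum; Information bound.

## 1 Introduction

Park and Lindsay (1999) proposed placing an efficient score and a robust score in a single quadratic inference function and letting the data weight them. Their main example pairs the mean score with the median score or a smoothed version of it. Their $\chi^2$ tests rest on the theory of Hansen (1982), in which every score has finite variance. This excludes many of the distributions for which the robust score was added.

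Their simulations suggest that part of the theory survives. For Cauchy samples of size 100 and nominal level 0.05, their Table 21 reports level 0.0188 for the goodness-of-fit statistic and 0.0350 for the QIF at the true parameter. The difference of these two statistics has level 0.0500, although the mean score has no expectation. We show that this reflects a general property of the QIF, and we determine how far it extends.

The QIF is the continuously updated criterion of Hansen, Heaton and Yaron (1996). Its finite-variance theory is reviewed by Lindsay and Qu (2003), and its influence function was studied by Qu and Song (2004). Heavy-tailed scores are usually handled by trimming (Hill and Prokhorov, 2016), by a non-standard calibration (Peng, 2004), or by first testing for finite moments (Sasaki and Wang, 2023). The closest results concern the QIF at a known parameter, which is a squared self-normalized sum. It is asymptotically $\chi^2$ only for centered distributions attracted to the normal law. This was proved by Giné, Götze and Mason (1997) for one score and by Wang and Zhou (2026) for several. We show that the estimator and the difference test need no domain of attraction, no trimming and no change of critical value.

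Section 2 gives the conditions and separates the scores into a light and a heavy part. Section 3 contains the main theorem and the information bound. Section 4 treats the fit statistic, and then the difference statistic without any restriction on the fit. Section 5 derives the exact criterion for regression and the threshold $4/3$. Section 6 shows that no efficient estimator can be free of all restrictions. All limits are taken at a fixed distribution, and no uniformity over distributions is claimed.

## 2 Quadratic Inference Function with Heavy-Tailed Scores

In this section, we state our conditions and prove three lemmas. We write $|\cdot|$ for the Euclidean and operator norms, and $c,C$ for positive constants that may change. Suprema are assumed measurable.

Let $X_1,\dots,X_n$ be independent copies of $X$. Let $g(\theta;x)$ be a $k$-dimensional vector of extended scores, where $\theta\in\Theta\subset\mathbb R^p$. Let $\bar g_n$ and $C_n$ be the sample means of $g$ and $gg^T$. Let $P_\theta$ be the orthogonal projection on the column space of the $n\times k$ matrix with rows $g(\theta;X_i)^T$. By Park and Lindsay (1999, Theorems 1 and 4), the QIF is
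$$N_n(\theta)=n\,\bar g_n^TC_n^+\bar g_n=|P_\theta\mathbf 1|^2. \tag{1}$$
It is unchanged by a nonsingular linear transformation of the scores, and it cannot increase when scores are deleted.

Fix an interior point $\theta_0$ of $\Theta$. The null hypothesis is a set $\Theta_0\subset\Theta$ that contains $\theta_0$ and, near $\theta_0$, is a $C^1$ submanifold of codimension $q\ge1$. A simple null hypothesis has $q=p$. The fit statistic and the difference statistic are
$$J_n=\inf_\Theta N_n(\theta),\qquad D_n=\inf_{\Theta_0}N_n(\theta)-J_n.$$
A QIF estimator is any $\hat\theta_n$ with $N_n(\hat\theta_n)\le J_n+o_p(1)$.

Put $Y=g(\theta_0;X)$. We use the following conditions.

**(A1)** If $a\neq0$ and $E(a^TY)^2<\infty$, then $a^TY$ has mean zero and positive variance.

**(A2)** Some subvector $g_0$ of $g$ satisfies $E\sup_\theta|g_0(\theta;X)|^2<\infty$,
$$|Eg_0(\theta;X)|\ge c\min(1,|\theta-\theta_0|),\qquad R_n:=\sup_\theta\sqrt n\,|\bar g_{0n}(\theta)-Eg_0(\theta;X)|=O_p(1).$$

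**(A3)** Let $\delta_i(h)=g(\theta_0+h/\sqrt n;X_i)-g(\theta_0;X_i)$. There is a $k\times p$ matrix $G$ such that, uniformly for bounded $h$,
$$n^{-1/2}\sum_i\delta_i(h)=Gh+o_p(1),\qquad n^{-1}\sum_i|\delta_i(h)|^2=o_p(1).$$

Condition (A2) says that the robust scores identify $\theta_0$. Condition (A3) can be checked one score at a time. It holds if the score is almost surely differentiable at $\theta_0$ and its increments near $\theta_0$ are bounded by $\ell(x)|\theta-\theta_0|$, with $E\ell(X)<\infty$. Indeed, the first relation follows by dominated convergence and the law of large numbers, and the second from $\max_i\ell(X_i)/n\to0$. It also holds for a bounded Donsker class of scores that are almost surely continuous at $\theta_0$ and have a differentiable mean. This covers the median score.

**Definition 1.** *The vectors $a$ with $E(a^TY)^2<\infty$ form a subspace, of dimension $r$ say. Transform the scores linearly so that this subspace is spanned by the first $r$ coordinates, and write $g=(u^T,w^T)^T$. We call $u$ the **light scores** and $w$ the **heavy scores**.*

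This splitting depends on the unknown distribution, and it is not needed to compute the QIF. Put $U=u(\theta_0;X)$ and $W=w(\theta_0;X)$. Then $E(a^TW)^2=\infty$ for every $a\ne0$. Split $G$ into the corresponding blocks $G_u$ and $G_w$, and define
$$\Sigma=EUU^T,\qquad \mathcal I=G_u^T\Sigma^{-1}G_u,\qquad Z_n=n^{-1/2}\sum_iU_i.$$
Let $\mathbf W$ be the matrix with rows $W_i^T$, and let $P_W$ be the projection on its column space. Put
$$S_n=\sum_iW_i,\qquad V_n=\sum_iW_iW_i^T,\qquad T_n=|P_W\mathbf 1|^2.$$
If $r=k$, we set $T_n=0$ and omit all terms involving $W$.

**Lemma 1.** *Under (A1)–(A3), the matrix $\mathcal I$ is positive definite and, uniformly in $\theta\in\Theta$,*
$$\sqrt n\min(1,|\theta-\theta_0|)\le O_p(1)\{1+N_n(\theta)^{1/2}\}. \tag{2}$$

*Proof.* Let $F=\sup_\theta|g_0(\theta;\cdot)|$. Keeping only the score $\bar g_{0n}(\theta)^Tg_0(\theta;\cdot)$ in (1) gives
$$N_n(\theta)\ge\frac{n|\bar g_{0n}(\theta)|^2}{n^{-1}\sum_iF(X_i)^2}.$$
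Also $\sqrt n|\bar g_{0n}(\theta)|\ge c\sqrt n\min(1,|\theta-\theta_0|)-R_n$. This proves (2).

The coordinates of $g_0$ are linear combinations of those of $u$. If $G_uh=0$, then (A3) gives $\sqrt n\,\bar g_{0n}(\theta_0+th/\sqrt n)=\sqrt n\,\bar g_{0n}(\theta_0)+o_p(1)$ for each $t>0$. Hence $ct|h|\le2R_n+o_p(1)$ for each $t$, which forces $h=0$. □

The next lemma shows that the heavy scores become orthogonal, in the sample, to every square-integrable function.

**Lemma 2.** *Suppose that $E(a^TW)^2=\infty$ for all $a\neq0$.*

(1) *$\lambda_{\min}(V_n)/n\to\infty$ almost surely.*

(2) *If $Ef(X)^2<\infty$ and $\mathbf f=(f(X_1),\dots,f(X_n))^T$, then $|P_W\mathbf f|^2/n\to0$ almost surely. In particular, $T_n/n\to0$.*

*Proof.* (1) On the unit sphere, the continuous functions $a\mapsto E[(a^TW)^2;|W|\le K]$ increase to infinity with $K$. By compactness, so do their minima. Now apply the strong law to $W_iW_i^TI(|W_i|\le K)$.

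(2) Splitting $\mathbf f$ according to whether $|W_i|>K$, we obtain
$$\frac{|P_W\mathbf f|}{\sqrt n}\le\Big\{\frac1n\sum_if(X_i)^2I(|W_i|>K)\Big\}^{1/2}+\Big\{\frac{n}{\lambda_{\min}(V_n)}\Big\}^{1/2}\frac Kn\sum_i|f(X_i)|.$$
The right side tends to $E[f^2;|W|>K]^{1/2}$. Let $K\to\infty$. □

Orthogonality alone does not give independence. Under regular variation, the normal and stable components of a limit law are known to be independent (Resnick and Greenwood, 1979). Here there may be no limit law, so we use a coupling.

Fix $K$ with $P(|W|\le K)>0$. Let $X_i'$ be a sample from the law of $X$. Let $X_i^*$ be an independent sample from its conditional law given $|W|\le K$. Put $X_i=X_i^*$ if $|W_i'|\le K$, and $X_i=X_i'$ otherwise. Then the $X_i$ are again a sample from the law of $X$. A prime marks a statistic computed from the $X_i'$. The differences $W_i-W_i'$ are independent, bounded and centered, and
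$$S_n-S_n'=O_p(\sqrt n),\qquad |V_n-V_n'|\le nK^2. \tag{3}$$

**Definition 2.** *A statistic $H_n$ with values in a compact metric space is **tail-determined** if $\operatorname{dist}(H_n,H_n')\to0$ in probability for every such $K$.*

**Lemma 3.** *Assume (A1). If $H_n$ is tail-determined, then every subsequential limit law of $(Z_n,H_n)$ has independent components. The statistic $T_n$, with values in $[0,\infty]$, is tail-determined.*

*Proof.* The vector $Z_n^*=n^{-1/2}\sum_i(U_i^*-EU_i^*)$ is independent of $H_n'$. Moreover,
$$E|Z_n-Z_n^*|^2\le E|U_1-U_1^*|^2\le2E[|U|^2;|W|>K]+2P(|W|>K)E|U_1^*|^2.$$
The right side does not depend on $n$, and it tends to zero as $K\to\infty$. Letting $n\to\infty$ and then $K\to\infty$ gives $\operatorname{Cov}\{\phi(Z_n),\zeta(H_n)\}\to0$ for bounded Lipschitz $\phi$ and continuous $\zeta$. This proves the first statement.

By (3) and Lemma 2, we have $V_n'^{-1/2}(S_n-S_n')\to0$ and $V_n'^{-1/2}V_nV_n'^{-1/2}\to I$ in probability. Since $T_n=S_n^TV_n^{-1}S_n$, it follows that $T_n^{1/2}=\{1+o_p(1)\}T_n'^{1/2}+o_p(1)$. □

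## 3 Asymptotic Efficiency

In this section, we show that whenever the QIF accepts the fit, it behaves as if the light scores had been selected in advance. Define
$$\xi_n=-\mathcal I^{-1}G_u^T\Sigma^{-1}Z_n,\qquad d(x)=\min_{h\in\mathcal T}(h-x)^T\mathcal I(h-x),$$
where $\mathcal T$ is the tangent space of $\Theta_0$ at $\theta_0$. Then $\xi_n$ converges in distribution to $\xi\sim N_p(0,\mathcal I^{-1})$, and $d(\xi)\sim\chi_q^2$. We say that a term is $o_p(1)$ on an event if its product with the indicator of that event is $o_p(1)$.

**Theorem 4.** *Assume (A1)–(A3).*

(1) *For every $M<\infty$, on the event $\{J_n\le M\}$,*
$$\sqrt n(\hat\theta_n-\theta_0)=\xi_n+o_p(1),\qquad D_n=d(\xi_n)+o_p(1).$$

(2) *For every bounded continuous $\phi$, and every continuous $\zeta$ with compact support in $[0,\infty)$,*
$$E\big[\phi\big(\sqrt n(\hat\theta_n-\theta_0),D_n\big)\,\zeta(J_n)\big]-E\phi(\xi,d(\xi))\;E\zeta(J_n)\longrightarrow0.$$

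*Proof.* (1) Let $\mathbf U(\theta)$ and $\mathbf W(\theta)$ have rows $u(\theta;X_i)^T$ and $w(\theta;X_i)^T$. Put
$$A(\theta)=\big[\,n^{-1/2}\mathbf U(\theta)\Sigma^{-1/2},\ \ \mathbf W(\theta)V_n^{-1/2}\,\big]. \tag{4}$$
Its column space is the range of $P_\theta$. By the strong law and Lemma 2(2), $A(\theta_0)^TA(\theta_0)\to I$.

Let $\theta=\theta_0+h/\sqrt n$. Since $|V_n^{-1/2}|=o_p(n^{-1/2})$, condition (A3) gives, uniformly for bounded $h$,
$$|A(\theta)-A(\theta_0)|=o_p(1),\qquad A(\theta)^T\mathbf 1=\begin{pmatrix}\Sigma^{-1/2}(Z_n+G_uh)\\ V_n^{-1/2}S_n\end{pmatrix}+o_p(1).$$
Hence $N_n(\theta)=\{1+o_p(1)\}|A(\theta)^T\mathbf 1|^2$. Put $J_n^u=\min_h|\Sigma^{-1/2}(Z_n+G_uh)|^2$. Completing the square, we obtain, uniformly for bounded $h$,
$$N_n(\theta_0+h/\sqrt n)=T_n+J_n^u+(h-\xi_n)^T\mathcal I(h-\xi_n)+o_p(1+T_n). \tag{5}$$

On $\{T_n\le M\}$, equation (5) gives $N_n(\theta_0)=O_p(1)$. By (2), all $\theta$ with $N_n(\theta)\le N_n(\theta_0)+1$ then lie within $O_p(n^{-1/2})$ of $\theta_0$. So both infima can be computed from (5). On bounded sets, $\sqrt n(\Theta_0-\theta_0)$ converges to $\mathcal T$. Thus the two asserted expansions hold on $\{T_n\le M\}$, and so does
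$$J_n=T_n+J_n^u+o_p(1). \tag{6}$$

On $\{J_n\le M\}$, inequality (2) gives $\sqrt n(\hat\theta_n-\theta_0)=O_p(1)$. We may therefore evaluate (5) at $\hat\theta_n$, which gives $M+o_p(1)\ge T_n-o_p(1+T_n)$. Consequently,
$$P(J_n\le M,\ T_n>M+1)\to0. \tag{7}$$
Since $M$ is arbitrary, part (1) follows.

(2) By (6) and (7), the distance between $J_n$ and $T_n+J_n^u$ in the compact space $[0,\infty]$ tends to zero in probability. By Lemma 3, every subsequence has a further subsequence along which $(Z_n,T_n)$ converges in distribution to a pair $(Z,T)$ with independent components. Along it, $(\xi_n,J_n)$ converges to $(\xi,T+J^u)$.

Here $\xi$ and $J^u$ are functions of complementary orthogonal projections of the standard normal vector $\Sigma^{-1/2}Z$. Hence $\xi$ is independent of $T+J^u$. Together with part (1), this proves the assertion along the subsequence, and therefore along the whole sequence. □

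Let $\chi^2_{q,\alpha}$ denote the upper $\alpha$ point of $\chi_q^2$. Part (1) gives
$$\limsup_nP(D_n>\chi^2_{q,\alpha},\ J_n\le M)\le\alpha$$
whatever the distribution of the heavy scores. They can invalidate the difference test only by also making the fit statistic diverge.

When the heavy scores are centered, they express true restrictions on the distribution. The next theorem shows that the QIF loses no first-order information by discarding them. It extends the bound of Chamberlain (1987) to scores with only a first moment.

**Theorem 5.** *Assume (A1)–(A3) and $EY=0$. Suppose that $\theta\mapsto g(\theta;X)$ is continuous in $L^1$ at $\theta_0$, and that $Eg(\theta;X)$ has derivative $G$ there. For every $\epsilon>0$, there is a family of distributions $F_\theta$, defined near $\theta_0$, such that $F_{\theta_0}$ is the law of $X$ and $\int g(\theta;x)\,dF_\theta(x)=0$. The family is differentiable in quadratic mean at $\theta_0$, with Fisher information at most $\mathcal I+\epsilon I$.*

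*Proof.* Let $\Gamma_K=E[YY^T;|Y|\le K]$, which is nonsingular for large $K$. Let $s_K$ be $YI(|Y|\le K)$ minus its mean. Put $\Gamma(\theta)=E[g(\theta;X)s_K^T]$, so that $\Gamma(\theta)\to\Gamma_K$ as $\theta\to\theta_0$. Define
$$dF_\theta/dF_{\theta_0}=1-s_K^T\,\Gamma(\theta)^{-1}Eg(\theta;X).$$
Since $s_K$ is bounded, this is a probability density for $\theta$ near $\theta_0$. It gives $g(\theta;\cdot)$ mean zero. Its score at $\theta_0$ is $-G^T\Gamma_K^{-1}s_K$, whose covariance is at most $G^T\Gamma_K^{-1}G$.

For $v=Gh$, we have $v^T\Gamma_K^{-1}v=\max_a(2a^Tv-a^T\Gamma_Ka)$, and this decreases in $K$. The maximizers $a_K=\Gamma_K^{-1}v$ are bounded, and so is $a_K^T\Gamma_Ka_K=a_K^Tv$. Along a subsequence with $a_K\to a$, monotonicity of $\Gamma_K$ gives $E(a^TY)^2\le\liminf a_K^T\Gamma_Ka_K<\infty$. Thus $a$ involves only light scores, and
$$\lim_K v^T\Gamma_K^{-1}v\le2a^Tv-E(a^TY)^2\le h^T\mathcal Ih.$$
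So the decreasing matrices $G^T\Gamma_K^{-1}G$ have a limit that is at most $\mathcal I$. □

By the convolution theorem (van der Vaart, 1998, Theorem 8.8), no regular estimator in this moment model has asymptotic covariance smaller than $\mathcal I^{-1}$.

## 4 Hypothesis Testing with Heavy-Tailed Scores

In this section, we study when the restriction $J_n\le M$ can be removed.

### 4.1 The Goodness-of-Fit Statistic

Let $\tau(x)=\max\{-1,\min(x,1)\}$, and consider the condition
$$\sup_{a\ne0}\frac{|E\tau(a^TY)|}{E\tau(a^TY)^2}<\infty. \tag{8}$$
It is a multivariate form of the condition of Griffin (2002) for tightness of Student's statistic. It holds for every symmetric $Y$.

We say that $Y$ is in the generalized domain of attraction of the normal law if its partial sums, after nonrandom centering and matrix scaling, converge to $N_k(0,I)$. We use the following known result. Suppose that $Y$ is not concentrated on an affine hyperplane. Then Hotelling's statistic for a zero mean converges to $\chi_k^2$ if and only if $Y$ is in this domain and $EY=0$. Sufficiency is due to Sepanski (1994), and necessity to Wang and Zhou (2026). Only part (3) below depends on this result.

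**Theorem 6.** *Assume (A1)–(A3).*

(1) *$J_n=O_p(1)$ if and only if (8) holds.*

(2) *If (8) holds, then $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{\mathcal D}N_p(0,\mathcal I^{-1})$ and $D_n\xrightarrow{\mathcal D}\chi_q^2$, asymptotically independently of $J_n$.*

(3) *$J_n\xrightarrow{\mathcal D}\chi^2_{k-p}$ if and only if $Y$ is in the generalized domain of attraction of the normal law and $EY=0$.*

*Proof.* (1) We have $J_n\le N_n(\theta_0)$. By Theorem 4(1) for the simple null hypothesis, $J_n=O_p(1)$ is therefore equivalent to $N_n(\theta_0)=O_p(1)$. Write $f_a(y)=\tau(a^Ty)$, $v(a)=Ef_a^2$ and $\mathcal A_m=\{a:nv(a)\le m\}$. We claim that
$$E\sup_{a\in\mathcal A_m}\Big|\sum_i\{f_a(Y_i)^j-Ef_a^j\}\Big|\le C\sqrt m,\qquad j=1,2, \tag{9}$$
where $C$ depends only on $k$.

By monotone convergence, we may intersect $\mathcal A_m$ with a closed ball centered at zero. The resulting set is compact and has nonempty interior. Choose $a_1,\dots,a_k$ in it to maximize $|\det(a_1,\dots,a_k)|$. By Cramer's rule, each of its points is a combination of the $a_l$ with coefficients in $[-1,1]$. Hence $F=\sum_l|f_{a_l}|$ is an envelope for both $f_a$ and $f_a^2$, and $nEF^2\le k^2m$.

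Both classes are monotone transforms of subsets of finite-dimensional function spaces, so they are VC-subgraph classes. For such a class, the expected supremum in (9) is at most $C(nEF^2)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). This proves (9).

For $m\ge4$, (9) with $j=2$ gives
$$P\Big(\sum_if_a(Y_i)^2\le1\text{ for some }a\in\mathcal A_m\setminus\mathcal A_{m/2}\Big)\le C/\sqrt m.$$
Let $m_0\ge2$ and sum over $m=2m_0,4m_0,\dots$. With probability at least $1-C/\sqrt{m_0}$, every $a$ with $\sum_i(a^TY_i)^2\le1$ belongs to $\mathcal A_{m_0}$. For these $a$ we have $f_a(Y_i)=a^TY_i$, and $N_n(\theta_0)^{1/2}$ is the supremum of $\sum_ia^TY_i$ over them. Under (8), $n|Ef_a|\le Cm_0$ on $\mathcal A_{m_0}$. Now (9) with $j=1$ shows that $N_n(\theta_0)=O_p(1)$.

Conversely, suppose that $|Ef_a|/v(a)\to\infty$ along a sequence of vectors $a$. Then $v(a)\to0$, because $|Ef_a|\le v(a)^{1/2}$. Take $n=\lfloor1/\{4v(a)\}\rfloor$. With probability at least $3/4$, we have $\sum_if_a(Y_i)^2<1$, so that no $a^TY_i$ is truncated. On this event,
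$$N_n(\theta_0)^{1/2}\ge\Big|\sum_if_a(Y_i)\Big|\ge n|Ef_a|-O_p(1).$$
Since $n|Ef_a|\to\infty$, the sequence $N_n(\theta_0)$ is not tight.

(2) This follows from part (1) and Theorem 4.

(3) If either $J_n$ or $N_n(\theta_0)$ converges in distribution, both are tight. Part (2) for the simple null hypothesis then gives
$$Ee^{-tN_n(\theta_0)}-(1+2t)^{-p/2}Ee^{-tJ_n}\to0,\qquad t>0.$$
So $J_n\to\chi^2_{k-p}$ is equivalent to $N_n(\theta_0)\to\chi_k^2$. Hotelling's statistic equals $(n-1)N_n(\theta_0)/\{n-N_n(\theta_0)\}$, and by (A1), $Y$ is not concentrated on an affine hyperplane. The quoted result completes the proof. □

This accounts for the Cauchy experiment described in Section 1. There $Y$ is symmetric, so the difference test is asymptotically exact. But $Y$ is not attracted to the normal law, so the other two statistics do not have their nominal $\chi^2$ limits.

### 4.2 The Difference Statistic without a Restriction on the Fit

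The difference test can remain valid even when $J_n\to\infty$. To see when, we need an expansion whose error is much smaller than $T_n$. From now on the null hypothesis is simple. We assume that $g=(u^T,w^T)^T$ satisfies the following conditions, which imply (A1)–(A3).

**(B1)** The functions $u(\theta;\cdot)$ form a uniformly bounded Donsker class, $EU=0$, and $\Sigma$ is nonsingular. The mean $Eu(\theta;X)$ has derivative $G_u$ at $\theta_0$, and its norm is at least $c\min(1,|\theta-\theta_0|)$.

**(B2)** $E(a^TW)^2=\infty$ for all $a\ne0$. The score $w$ is almost surely differentiable at $\theta_0$, with expected derivative $G_w$. Near $\theta_0$, $|w(\theta;x)-w(\theta_0;x)|\le\ell(x)|\theta-\theta_0|$, where $E\ell(X)^2<\infty$.

**(B3)** Let $\omega_\delta(x)=\sup_{|\theta-\theta_0|\le\delta}|u(\theta;x)-u(\theta_0;x)|$. For each $\eta>0$, $E[1+|W|;\,\omega_\delta(X)>\eta]\to0$ as $\delta\to0$.

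Define
$$b_n=\sqrt n\,V_n^{-1}S_n,\qquad a_n=\frac1n\sum_i|b_n^TW_i|,\qquad K_n=\frac1n\sum_iU_iW_i^T,$$
$$B_n=\mathcal I^{-1}(G_u^T\Sigma^{-1}K_n-G_w^T)\,b_n.$$
Thus $\sqrt n\,a_n$ is the $\ell_1$ norm of $P_W\mathbf 1$, whereas $T_n^{1/2}$ is its Euclidean norm.

**Theorem 7.** *Assume (B1)–(B3).*

(1) *The estimator $\hat\theta_n$ is consistent, $|B_n|=O_p(a_n)$, and*
$$\sqrt n(\hat\theta_n-\theta_0)=\xi_n+B_n+o_p(1+a_n),$$
$$D_n=(\xi_n+B_n)^T\mathcal I(\xi_n+B_n)+o_p(1+a_n^2).$$

(2) *Suppose also that $a_n=O_p(1+|B_n|)$, and fix $\alpha\in(0,1)$. Then $\liminf_nP(D_n>\chi^2_{p,\alpha})\ge\alpha$. This probability tends to $\alpha$ if and only if $B_n\to0$ in probability.*

*Proof.* (1) Since $u$ is bounded, $|K_nb_n|\le Ca_n$. For a unit vector $a$, we have $|a^TW_i|\ge K^{-1}(a^TW_i)^2I(|W_i|\le K)$. The strong law, with $K$ large, then gives $|b_n|\le Ca_n$ eventually. Hence
$$|B_n|\le Ca_n\le CT_n^{1/2}=o_p(\sqrt n).$$
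By (5) and Lemma 2, $N_n(\theta_0)=o_p(n)$. So (2) gives consistency.

Put $h_n^*=\xi_n+B_n$. Choose $\delta_n\to0$ so slowly that, with probability tending to one, both $\hat\theta_n$ and $\theta_0+h_n^*/\sqrt n$ are within $\delta_n$ of $\theta_0$. For $|\theta-\theta_0|\le\delta_n$, write $h=\sqrt n(\theta-\theta_0)$ and $\varrho=1+|h|+a_n$. All estimates below are uniform on this set.

Let $\Delta=\mathbf W(\theta)-\mathbf W$. By (B2) and dominated convergence,
$$|\Delta|=O_p(|h|),\qquad n^{-1/2}\Delta^T\mathbf 1=G_wh+o_p(|h|).$$
Define
$$\mathbf r=\mathbf 1-P_W\mathbf 1,\qquad\mathbf v=\Delta b_n/\sqrt n,\qquad\mathbf y=\mathbf r-\mathbf v=\mathbf 1-\mathbf W(\theta)b_n/\sqrt n.$$
Then $|\mathbf r|^2=n-T_n$ and $|\mathbf v|=O_p(|h||b_n|/\sqrt n)=o_p(\varrho)$. Since $\mathbf 1-\mathbf y$ is in the range of $P_\theta$, we have $n-N_n(\theta)=|\mathbf y|^2-|P_\theta\mathbf y|^2$. Equivalently,
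$$N_n(\theta)-T_n=2\mathbf r^T\mathbf v-|\mathbf v|^2+|P_\theta\mathbf y|^2. \tag{10}$$
Because $T_n/n\to0$, we have $|(P_W\mathbf 1)^T\mathbf v|\le T_n^{1/2}|\mathbf v|=o_p(|h||b_n|)$. Therefore
$$\mathbf r^T\mathbf v=b_n^TG_wh+o_p(\varrho^2).$$

For the last term in (10), we use the matrix (4). By (B3) and the bound on $\Delta$, we again have $A(\theta)^TA(\theta)=I+o_p(1)$. So it suffices to evaluate $A(\theta)^T\mathbf y$, which equals $A(\theta)^T\mathbf r+o_p(\varrho)$.

Since $\mathbf W^T\mathbf r=0$, the heavy block of $A(\theta)^T\mathbf r$ is $V_n^{-1/2}\Delta^T\mathbf r=o_p(|h|)$. For the light block, (B1) and (B3) give
$$n^{-1/2}\mathbf U(\theta)^T\mathbf 1=Z_n+G_uh+o_p(1+|h|).$$
Also, for every $\eta>0$,
$$\big|n^{-1/2}\mathbf U(\theta)^TP_W\mathbf 1-K_nb_n\big|\le\eta a_n+\frac{C|b_n|}n\sum_i|W_i|\,I\{\omega_{\delta_n}(X_i)>\eta\}.$$
By (B3), the left side is thus $o_p(a_n)$. Substituting in (10), we obtain
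$$N_n(\theta)-T_n=2b_n^TG_wh+\big|\Sigma^{-1/2}(Z_n+G_uh-K_nb_n)\big|^2+o_p(\varrho^2).$$
Up to a term free of $h$, the quadratic on the right is $(h-h_n^*)^T\mathcal I(h-h_n^*)$.

Put $\hat h=\sqrt n(\hat\theta_n-\theta_0)$, and note that $|h_n^*|=O_p(1+a_n)$. Comparing the values at $\hat h$ and $h_n^*$ gives $|\hat h-h_n^*|=o_p(1+|\hat h|+a_n)$, and hence $\hat h-h_n^*=o_p(1+a_n)$. Comparing the values at $0$ and $\hat h$ gives the expansion of $D_n$.

(2) We first show that $B_n$ is tail-determined in $\mathbb R^p\cup\{\infty\}$. In the coupling of Section 2,
$$b_n-b_n'=V_n'^{-1}\{\sqrt n(S_n-S_n')-(V_n-V_n')b_n\}.$$
By (3), the term in braces is $O_p(n)(1+|b_n|)$. By Lemma 2,
$$|V_n'^{-1}|=o_p(1/n),\qquad|K_n'V_n'^{-1}|\le Cn^{-1/2}|V_n'^{-1/2}|=o_p(1/n).$$
Further, $K_n-K_n'=o_p(1)$, since it is an average of independent bounded centered terms. Thus $B_n-B_n'=o_p(1+|b_n|)=o_p(1+|B_n|)$, as required.

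By Lemma 3 and part (1), every subsequence has a further subsequence along which $B_n$ converges in distribution to some $B$, and $D_n$ to $(\xi+B)^T\mathcal I(\xi+B)$. Here $B$ is independent of $\xi$, and the limit of $D_n$ is infinite when $B=\infty$. Given a finite $B$, it is noncentral $\chi_p^2$. The limiting rejection probability is therefore at least $\alpha$, with equality exactly when $B=0$ almost surely. □

## 5 The QIF of Least Squares and Robust Scores

In this section, we turn Theorem 7 into a condition on the error distribution. Let $X=(y,z)$, where $y=z^T\theta_0+e$ and $\Theta=\mathbb R^p$. We assume the following.

**(R1)** The covariate $z$ is bounded, is independent of $e$, and includes an intercept. The matrix $\Omega=Ezz^T$ is nonsingular, and $Ee^2=\infty$.

**(R2)** The function $\psi$ is bounded, nondecreasing and almost surely continuous at $e$, with $\psi(-\infty)<\psi(0)=0<\psi(\infty)$. The function $\Psi(v)=E\psi(e-v)$ satisfies $\Psi(0)=0$ and $\Psi'(0)=-\gamma<0$.

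The scores are
$$u(\theta;X)=z\,\psi(y-z^T\theta),\qquad w(\theta;X)=z\,(y-z^T\theta).$$
For $z=1$, this gives the location estimator of Park and Lindsay. The target $\theta_0$ is defined by the robust score. The mean of $e$ may be zero, nonzero or undefined.

Put $\sigma^2=E\psi(e)^2$. Let $e^{(t)}=\max\{-t,\min(e,t)\}$, and define
$$\mu(t)=Ee^{(t)},\qquad\nu(t)=E|e^{(t)}|,\qquad L(t)=E(e^{(t)})^2,\qquad\rho(t)=\frac{t\,|\mu(t)|\,\nu(t)}{L(t)^{3/2}}.$$

**Theorem 8.** *Assume (R1) and (R2). Then $\hat\theta_n$ is consistent, and the following statements hold.*

(1) *If $\rho(t)\to0$ as $t\to\infty$, then*
$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{\mathcal D}N_p(0,\sigma^2\gamma^{-2}\Omega^{-1}),\qquad D_n\xrightarrow{\mathcal D}\chi^2_p.$$

(2) *Suppose that $\gamma E[e\psi(e)]\ne\sigma^2$, which is automatic when $E|e|=\infty$. If $\rho(t)$ does not tend to zero, then $\limsup_nP(D_n>\chi^2_{p,\alpha})>\alpha$ for every $\alpha\in(0,1)$.*

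*Proof.* We first check (B1)–(B3). The coordinates of $u$ form bounded VC-subgraph classes. We have $\Sigma=\sigma^2\Omega$, $G_u=-\gamma\Omega$ and $G_w=-\Omega$, where $\sigma^2>0$ because $e$ is unbounded. Monotonicity gives $-v\Psi(v)\ge c\min(|v|,v^2)$. Taking $v=z^T(\theta-\theta_0)$ and averaging over $z$ gives the lower bound in (B1). Condition (B2) is immediate.

Next, $\omega_\delta\le C\{\psi(e+C\delta)-\psi(e-C\delta)\}$. This tends to zero almost surely, and for $\delta\le1$ it exceeds $\eta$ only on a bounded set of values of $e$. So (B3) holds, and Theorem 7 applies.

We shall use the fact that
$$\nu(t)/L(t)^{1/2}\to0. \tag{11}$$
It follows from $L(t)\to\infty$ and the bound $\nu(t)\le K+\{L(t)P(|e|>K)\}^{1/2}$, valid for every $K$.

(1) Fix $m\ge1$. The function $L(t)/t^2$ is continuous and positive, and it decreases to zero. For large $n$ we can therefore choose $t=t_n\to\infty$ with $nL(t)=mt^2$. We drop the argument $t$ from $\mu$, $\nu$ and $L$. Consider the matrix inequalities
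$$\sum_iz_iz_i^T(e_i^{(t)})^2\ge\tfrac12nL\,\Omega,\qquad\sum_iz_iz_i^T|e_i^{(t)}|\ge\tfrac12n\nu\,\Omega. \tag{12}$$
The entries of these two sums have variances at most $Cmt^4$ and $Cmt^2$. Also $nL=mt^2$ and $n\nu\ge nL/t=mt$. By Chebyshev's inequality, (12) holds with probability at least $1-C/m$.

Let $\mathcal O=\{i:|e_i|>t\}$, so that $E\#\mathcal O\le m$. The coordinates of $P_W\mathbf 1$ in $\mathcal O$ have $\ell_1$ norm at most $(\#\mathcal O\cdot T_n)^{1/2}=o_p(\sqrt n)$. Hence
$$a_n\le o_p(1)+\frac{C|b_n|}n\sum_i|e_i^{(t)}|=o_p(1)+O_p(\nu|b_n|). \tag{13}$$

We can write $S_n=\sum_iz_ie_i^{(t)}+\mathbf W^T\mathbf s$, where $\mathbf s$ has entries in $[0,1]$ and vanishes outside $\mathcal O$. The first sum is $n\mu Ez+O_p(t)$. Also $|V_n^{-1}\mathbf W^T\mathbf s|\le|V_n^{-1/2}|(\#\mathcal O)^{1/2}$. On (12) we have $|V_n^{-1}|\le C/t^2$, so that
$$\nu|b_n|\le\frac{Cn^{3/2}|\mu|\nu}{t^2}+O_p\Big(\frac{\sqrt n\,\nu}t\Big)=Cm^{3/2}\rho(t)+O_p\Big(\frac\nu{\sqrt L}\Big).$$
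By (11) and (13), $a_n=o_p(1)$ on (12). Since $m$ is arbitrary, $a_n\to0$ in probability. Theorem 7(1) now gives the result.

(2) In this model,
$$B_n=\gamma^{-2}\Omega^{-1}(\sigma^2\Omega-\gamma K_n)b_n,\qquad K_n=\frac1n\sum_iz_iz_i^Te_i\psi(e_i).$$
Let $t=t_n\to\infty$ be any sequence. We claim that, outside an event whose probability tends to zero, the second inequality in (12) implies
$$|B_n|\ge c\,\nu\,|b_n|. \tag{14}$$
If $E|e|<\infty$, then $\nu$ is bounded and $\sigma^2\Omega-\gamma K_n$ tends to a nonzero multiple of $\Omega$, which gives (14). If $E|e|=\infty$, we use $e\psi(e)\ge c|e^{(t)}|-C$. It gives $K_n\ge c\nu\Omega-CI$ with $\nu\to\infty$, and (14) follows again.

Take $t$ as in part (1), with $m$ arbitrarily large. Then (13) and (14) show that $a_n=O_p(1+|B_n|)$. By Theorem 7(2), it remains to show that $B_n$ does not tend to zero in probability.

Take a sequence $t\to\infty$ along which $\rho(t)\ge\rho_0>0$, and put $n=\lfloor t^2/(4L)\rfloor$. By (11),
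$$\frac{n\nu}t\ge\frac{n|\mu|}t\sim\frac{\rho(t)\sqrt L}{4\nu}\to\infty.$$
The sums $\sum_iz_ie_i^{(t)}$ and $\sum_iz_iz_i^T|e_i^{(t)}|$ have standard deviations $O(t)$. So the first equals $n\mu\{Ez+o_p(1)\}$, and the second satisfies its inequality in (12) with probability tending to one.

With probability at least $3/4$, we have $\sum_i(e_i^{(t)})^2<t^2$. In that case no error is truncated and $|V_n|\le Ct^2$. Since $Ez\ne0$, it follows that
$$|b_n|\ge\sqrt n\,|S_n|/|V_n|\ge cn^{3/2}|\mu|/t^2$$
with probability at least $3/4-o(1)$. Then (14) gives $|B_n|\ge c\rho(t)\ge c\rho_0$. □

The equality excluded in part (2) has the form of the redundancy condition of Breusch *et al.* (1999) for the least squares scores. We do not claim necessity in that case.

**Corollary.** *Assume (R1), (R2) and $\gamma E[e\psi(e)]\ne\sigma^2$. Suppose that $ct^{-\kappa}\le P(|e|>t)\le Ct^{-\kappa}$ for large $t$, where $0<\kappa\le2$. Then $D_n\xrightarrow{\mathcal D}\chi_p^2$ if and only if $\kappa<4/3$ or $Ee=0$.*

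*Proof.* The order of $L(t)$ is $t^{2-\kappa}$ for $\kappa<2$, and $\log t$ for $\kappa=2$. If $\kappa\le1$, then $|\mu|\le\nu=O(t^{1-\kappa}\log t)$, so $\rho(t)=O(t^{-\kappa/2}\log^2t)\to0$.

If $\kappa>1$, then $\nu\to E|e|$. When $Ee=0$, we have $\mu=O(t^{1-\kappa})$, and again $\rho(t)\to0$. When $Ee\ne0$, the order of $\rho(t)$ is $t^{3\kappa/2-2}$ for $\kappa<2$, and $\rho(t)\to\infty$ for $\kappa=2$. Now apply Theorem 8. □

For example, take the mean and median scores, and suppose that the mean and the median differ. The estimator converges to the median whenever the variance is infinite. If $1<\kappa<4/3$, the difference test for the median is asymptotically exact, although one of its two estimating equations is false. If $4/3\le\kappa\le2$, the test rejects too often, apart from the excluded case.

## 6 A Limitation of All Efficient Estimators

In this section, we show that the restriction on $J_n$ in Theorem 4 cannot be dropped, even if all scores are centered and have moments of every order below two. Changing the estimator does not help. The proof hides a small remote mass, as in Bahadur and Savage (1956). The conclusion concerns fixed distributions, like those of Ritov and Bickel (1990) for other models.

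Put $\varpi(x)=1+x^2/\log(2+|x|)$. Let $\mathcal F$ be the set of continuous densities $f$ on $\mathbb R$ that vanish at infinity, have mean and median zero, and satisfy $f(0)>0$ and $\int\varpi f<\infty$. Give $\mathcal F$ the distance
$$\sup|f_1-f_2|+\int\varpi|f_1-f_2|.$$
It is an open subset of a complete metric space, so Baire's theorem applies.

The scores $x-\theta$ and $\operatorname{sign}(x-\theta)$ satisfy (A1)–(A3) at every $f\in\mathcal F$, with $\theta_0=0$. We call an estimator $\tilde\theta_n$ efficient at $f$ if $\sqrt n\,\tilde\theta_n=\xi_n+o_p(1)$, which is the usual expansion of a best regular estimator. The QIF estimator is efficient at every $f\in\mathcal F$ with finite variance.

**Theorem 9.** *Suppose that $\tilde\theta_n$ is efficient at every compactly supported $f\in\mathcal F$. Then, for all $f$ in a dense $G_\delta$ subset of $\mathcal F$,*
$$\limsup_nP_f(\sqrt n\,|\tilde\theta_n|>M)=1\qquad\text{for every }M.$$

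*Proof.* For an integer $M\ge1$, let $O_M$ be the set of $f$ such that $P_f(\sqrt n|\tilde\theta_n|>M)>1-1/M$ for some $n\ge M$. This set is open. It suffices to show that it is dense, since the conclusion holds on $\bigcap_MO_M$.

The compactly supported $f$ with $2f(0)E_f|X|\ne1$ are dense in $\mathcal F$. To see this, multiply a given density by a wide continuous cutoff. Then add a small continuous function supported in a punctured neighborhood of zero on which the density is bounded below. The functions $1$, $\operatorname{sign}x$, $x$ and $|x|$ are linearly independent there. So the addition can restore the mass, the median and the mean, and also adjust $E|X|$.

Fix such an $f$. Inverting the covariance matrix of the two scores gives
$$\xi_n=n^{-1/2}\sum_i(c_1X_i+c_2\operatorname{sign}X_i),$$
where $c_1$ is a nonzero multiple of $1-2f(0)E_f|X|$.

Given $\beta>0$, choose a continuous function $s$, supported where $f$ is bounded below, with
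$$\int s=\int s\operatorname{sign}x=0,\qquad\int xs=\beta.$$
For large $n$, $f_n=f+s/\sqrt n$ is a density with median zero and mean $\beta/\sqrt n$. The corresponding product measures are contiguous to those of $f$. By Le Cam's third lemma, $\sqrt n\,\tilde\theta_n\to N(c_1\beta,\mathcal I^{-1})$ under $f_n$. Choose $\beta$ so large that this law gives probability more than $1-1/M$ to $\{|x|>M\}$.

It remains to restore the mean. Let $\varphi$ be a continuous symmetric density supported in $[-1,1]$. Put
$$\epsilon_n=\frac1{n\sqrt{\log n}},\qquad x_n=\frac{(1-2\epsilon_n)\beta}{\sqrt n\,\epsilon_n},$$
$$f_n^*(x)=(1-2\epsilon_n)f_n(x)+\epsilon_n\varphi(x-x_n)+\epsilon_n\varphi(x+2x_n).$$
For large $n$, the density $f_n^*$ has mean and median zero. Since $x_n\sim\beta\sqrt{n\log n}$, we have $\epsilon_n\varpi(2x_n+1)=O\{(\log n)^{-1/2}\}$. Hence $f_n^*\to f$ in $\mathcal F$.

The total variation distance between samples of size $n$ from $f_n^*$ and from $f_n$ is at most $2n\epsilon_n\to0$. Therefore $f_n^*\in O_M$ for large $n$, and $O_M$ is dense. □

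The sample median is $\sqrt n$-consistent at every $f\in\mathcal F$. Any estimator that makes full use of the mean score at all finite-variance distributions must lose this property somewhere. For the QIF estimator, Theorem 4 shows that the loss is asymptotically confined to samples in which the fit statistic diverges.

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, **27**, 1115–1122.

Breusch, T., Qian, H., Schmidt, P., and Wyhowski, D. (1999). Redundancy of moment conditions. *Journal of Econometrics*, **91**, 89–111.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, **34**, 305–334.

Giné, E., Götze, F., and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Annals of Probability*, **25**, 1514–1531.

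Griffin, P. S. (2002). Tightness of the Student $t$-statistic. *Electronic Communications in Probability*, **7**, 181–190.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*, **50**, 1029–1054.

Hansen, L. P., Heaton, J., and Yaron, A. (1996). Finite-sample properties of some alternative GMM estimators. *Journal of Business & Economic Statistics*, **14**, 262–280.

Hill, J. B. and Prokhorov, A. (2016). GEL estimation for heavy-tailed GARCH models with robust empirical likelihood inference. *Journal of Econometrics*, **190**, 18–45.

Lindsay, B. G. and Qu, A. (2003). Inference functions and quadratic score tests. *Statistical Science*, **18**, 394–410.

Park, C. and Lindsay, B. G. (1999). *Robust Estimation and Tests based on Quadratic Inference Function*. Technical Report 99-02, Center for Likelihood Studies, The Pennsylvania State University.

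Peng, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. *Annals of Statistics*, **32**, 1192–1214.

Qu, A. and Song, P. X.-K. (2004). Assessing robustness of generalised estimating equations and quadratic inference functions. *Biometrika*, **91**, 447–459.

Resnick, S. and Greenwood, P. (1979). A bivariate stable characterization and domains of attraction. *Journal of Multivariate Analysis*, **9**, 206–221.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics*, **18**, 925–938.

Sasaki, Y. and Wang, Y. (2023). Diagnostic testing of finite moment conditions for the consistency and root-N asymptotic normality of the GMM and M estimators. *Journal of Business & Economic Statistics*, **41**, 339–348.

Sepanski, S. J. (1994). Asymptotics for multivariate $t$-statistic and Hotelling's $T^2$-statistic under infinite second moments via bootstrapping. *Journal of Multivariate Analysis*, **49**, 41–54.

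van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wang, S. and Zhou, W. (2026). Hotelling's $T^2$ and the generalized domain of attraction of the normal law. arXiv:2611.14977.
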